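# THE CRITICAL BARRIER EXPONENT OF THE DISCRETE RELAXATION METHOD WITH CURVED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Euler's scheme for the relaxation method of Evtushenko and Zhadan [1] is studied for non-linear inequality constraints and barrier functions $\xi(z)=z^p$, $p\ge1$. The feasible set is assumed compact, and the active gradients independent. It is proved that small constant steps keep the iterates interior, and solve every smooth convex problem with one constraint, if and only if $p\ge3/2$. The same holds for several constraints, provided that strict complementarity holds and the continuous trajectory solves the problem. Under these two conditions, the best exponent of convergence attainable with interior iterates is found for $1<p\le3/2$. For the usual choice $p=1$, a plane problem is given in which, from an open set of initial points, no steps that keep the iterates interior give better than logarithmic convergence. At a strict, strictly complementary local minimum, the condition on $p$ becomes $p>1$ under the second-order sufficient condition, and $p\ge2$ for analytic data. Linear constraints are treated in [1–3].

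## 1 CONTINUOUS AND DISCRETE VERSIONS OF THE METHOD

Let the problem be

$$\min_{x\in X}F(x),\qquad X=\{x\in\mathbb E^n:\ h^j(x)\le0,\ j=1,\dots,m\}.\tag{1.1}$$

We assume throughout that $F$ and the $h^j$ have locally Lipschitz gradients on $\mathbb E^n$, that $X$ is compact, and that the gradients of the active constraints are linearly independent at every point of $X$. The problem is called convex if $F$ and all the $h^j$ are convex. Sign constraints, if any, are included in $h$. Equality constraints are not considered.

Put $s^j=-h^j$ and $X_0=\{x: s^j(x)>0\text{ for all }j\}$, and let $h_x$ be the matrix with columns $h^j_x$. Fix $\xi(z)=z^p$, $p\ge1$, and define on $X$

$$\varphi(x)=\min_{v\in\mathbb E^m}\Big\{\|F_x+h_xv\|^2+\sum_j\xi(s^j)(v^j)^2\Big\}.\tag{1.2}$$

Since the active gradients are independent, the quadratic function in (1.2) is strictly convex. Its minimizer $v(x)$ is continuous on $X$ and locally Lipschitz on $X_0$. For $d(x)=F_x+h_xv(x)$, the normal equations give

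$$d^\top h_x^j=-\xi(s^j)v^j,\qquad d^\top F_x=\varphi\ge\|d\|^2.\tag{1.3}$$

The continuous and discrete versions of the method of [1] are

$$\dot x=-d(x),\qquad x(0)=x_0\in X_0,\tag{1.4}$$

$$x_{k+1}=x_k-\alpha_kd(x_k),\qquad\alpha_k>0.\tag{1.5}$$

Along (1.4) we have $\dot F=-\varphi$ and $\dot s^j=-\xi(s^j)v^j$, so the trajectory $x(t)$ remains in $X_0$ for all $t\ge0$. The zeros of $\varphi$ are called stationary points. At a local minimum, $v(x)$ is the vector of Kuhn–Tucker multipliers.

**Definition 1.** *The steps $\alpha_k$ are admissible for $x_0$ if all the points* (1.5) *belong to $X_0$.*

Near the boundary the direction $d$ is almost tangent to it. Each step along a curved constraint therefore uses up some slack which the continuous trajectory would have kept. We ask for which barriers a constant step, chosen sufficiently small for the given $x_0$, is nevertheless admissible. We also ask how fast the scheme can converge when it is not.

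For linear constraints no slack is lost in this way. Theorem 5 of [1], and the later results [2, 3] for more general barriers, all assume linear constraints. The discrete methods of [4, 5] accept non-linear constraints, but allow the iterates to violate them. It has long been known that methods of feasible directions can jam [6]. The usual remedies change the direction, by bending it inwards [7] or by solving an auxiliary problem over balls [8]. Here the direction is left unchanged. We know of no earlier result on how admissibility for curved constraints depends on $\xi$.

**Definition 2.** *A non-empty compact set $K\subset X$ is a regular minimum set if $F$ has a constant value $F_*$ on $K$, if $F>F_*$ at all other points of $X$ near $K$, and if there is an index set $J$ such that, everywhere on $K$, $v^j>0=s^j$ for $j\in J$ and $s^j>0$ for $j\notin J$.*

A strict local minimum with strict complementarity is such a set. In a convex problem, $F_*$ will denote the optimal value. The multipliers are then the same at all solutions. Hence the solution set is regular exactly when strict complementarity holds at every solution.

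**Lemma 1.** *Let the problem be convex. If $m=1$, or if the stationary points are isolated, then $F(x(t))\to F_*$ for every $x_0\in X_0$.*

**Proof.** We argue as in [1, Theorem 1], which covers the second case. Since $\int_0^\infty\varphi\,dt<\infty$, the limit set of $x(t)$ consists of stationary points. It is connected, and $F$ is constant on it.

Suppose that this constant exceeds $F_*$. The Kuhn–Tucker conditions then fail at each limit point, so that $v^j<0$ and $s^j=0$ there for some $j$. In both cases of the lemma, one index $j$ serves for the whole limit set. Thus $s^j(x(t))$ is positive and eventually increasing, and yet tends to zero. This is impossible. □

## 2 ADMISSIBLE STEPS AND THE RATE OF CONVERGENCE

For $p>1$ the barrier leaves a slack of order $t^{-1/(p-1)}$ at time $t$. We shall show that, in a convex problem with strict complementarity and $p\le2$, the total slack lost to curvature after time $t$ is $O(\alpha t^{-2})$. These orders agree at $p=3/2$.

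In this section the steps are non-increasing, $\alpha=\alpha_0\le 1$, and $t_k=\alpha_0+\dots+\alpha_{k-1}\to\infty$. A subscript $k$ on a function denotes its value at $x_k$. The letters $c,C$ denote positive constants which may depend on the problem, on $p$ and on $x_0$, but not on the steps or the indices. "Small $\alpha$" means that $\alpha$ is less than such a constant.

Let $L$ be a Lipschitz constant of all the gradients in an open ball containing $X$. Let $V>0$ bound all the $|v^j|$ on $X$. For $x_k\in X$ and small $\alpha$, (1.3) gives

$$F_{k+1}\le F_k-\tfrac12\alpha_k\varphi_k,\tag{2.1}$$

$$s^j_{k+1}=s^j_k-\alpha_k\xi(s^j_k)v^j_k-b^j_k,\qquad|b_k^j|\le\tfrac12L\alpha_k^2\varphi_k,\tag{2.2}$$

where $b^j_k=h^j(x_{k+1})-h^j(x_k)-(x_{k+1}-x_k)^\top h^j_x(x_k)$.

Suppose that $x(t)$ tends to a regular minimum set $K$, and put $\Delta=F-F_*$. Choose $\varepsilon,\nu>0$ so that, at the points of $X$ within distance $2\varepsilon$ of $K$, we have $\Delta>0$ off $K$ and

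$$v^j\ge\nu\quad(j\in J),\qquad s^j\ge\nu\quad(j\notin J).\tag{2.3}$$

Choose $\delta>0$ so that $\Delta>\delta$ at the points of $X$ whose distance from $K$ lies in $[\varepsilon,2\varepsilon]$. Put

$$Z=\{x\in X:\ \operatorname{dist}(x,K)<\varepsilon,\ \Delta(x)<\delta\}.$$

Trajectories do not leave $Z$. By (2.1), for small $\alpha$ a step which starts in $Z$ and ends in $X$ also ends in $Z$. From (1.2), (1.3) and (2.3) we have on $Z$

$$s^j\le C\varphi^{1/p}\quad(j\in J),\qquad|v^j|\le C\|d\|\quad(j\notin J).\tag{2.4}$$

Let $x(T)\in Z$. Euler's scheme converges uniformly on $[0,T+1]$ as $\alpha\to0$. Hence, for small $\alpha$, there is an index $l$ such that

$$t_l\le T+1,\qquad x_0,\dots,x_l\in X_0,\qquad x_l\in Z,\qquad s_l^j\ge2\sigma_0\quad\text{for all }j,$$

where $\sigma_0\in(0,1]$ does not depend on the steps.

By a *run* we mean a finite sequence $x_l,\dots,x_N$ of points of $X$ produced by (1.5), in which the last step may have been shortened. Every run lies in $Z$. If the steps are not admissible, then shortening the first step that leaves $X_0$ gives a run with $x_N\in X\setminus X_0$. For a run, put

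$$B_k=\sum_{i=k}^{N-1}\sum_{j\in J}|b_i^j|,\qquad l\le k\le N.$$

Finally, let $\sigma(t)$ solve $\dot\sigma=-2^{p+1}V\sigma^p$, $\sigma(0)=\sigma_0$. Then

$$\sigma(t)\ge c(1+t)^{-1/(p-1)}\quad(p>1),\qquad\sigma(t)=\sigma_0e^{-4Vt}\quad(p=1).\tag{2.5}$$

**Lemma 2.** *Let $\alpha$ be small, and let $B_k\le\sigma(t_k)$ along every run. Then the steps are admissible, and $s^j_k\ge\sigma(t_k)$ for $j\in J$, $k\ge l$.*

**Proof.** Fix a run and $j\in J$, and write $\sigma_k=\sigma(t_k)$. We show by induction that $s_k^j\ge\sigma_k+B_k$. This holds for $k=l$.

For small $\alpha$, the function $z-\alpha_kVz^p$ increases on $[0,\max_Xs^j]$. So (2.2) and the induction hypothesis give

$$s^j_{k+1}\ge\sigma_k+B_k-\alpha_kV(2\sigma_k)^p-|b_k^j|\ge\sigma_k-2^pV\alpha_k\sigma_k^p+B_{k+1}.$$

Since $|\dot\sigma/\sigma|$ is bounded, $\sigma(t)^p\ge\sigma_k^p/2$ on $[t_k,t_{k+1}]$ for small $\alpha$. Hence $\sigma_{k+1}\le\sigma_k-2^pV\alpha_k\sigma_k^p$, which completes the induction.

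Together with (2.3), this shows that no run ends in $X\setminus X_0$. □

**Lemma 3.** *Let $\Delta^P\le C\varphi$ on $Z$, where $P>1$. Then, for small $\alpha$, along every run*

$$\Delta_k\le C(1+t_k)^{-1/(P-1)},\qquad B_k\le C\alpha_k\Delta_k.\tag{2.6}$$

*In particular, if $P=p$, all small constant steps are admissible.*

**Proof.** By (2.1), $\Delta_{k+1}\le\Delta_k-c\alpha_k\Delta_k^P$. As long as these values are positive, the convexity of $z^{1-P}$ gives $\Delta_{k+1}^{1-P}\ge\Delta_k^{1-P}+c\alpha_k$. Since $\Delta_l<\delta$ and $t_l\le T+1$, the first estimate follows.

By (2.2) and (2.1),

$$B_k\le C\alpha_k\sum_{i=k}^{N-1}\alpha_i\varphi_i\le2C\alpha_k\Delta_k.$$

The last assertion follows from (2.5) and Lemma 2. □

Now let the problem be convex, and let $K$ be its solution set. For $x\in Z$ and $x_*\in K$, convexity and (2.4) give

$$\Delta\le(x-x_*)^\top F_x=(x-x_*)^\top d+\sum_jv^j(x_*-x)^\top h^j_x\le C\|d\|+\sum_{j\in J}v^js^j.\tag{2.7}$$

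Thus Lemma 3 applies with $P=\max(2,p)$, which settles the case $p\ge2$.

For $p<2$ a better estimate of $B_k$ is needed. We obtain it from the decrease of $\varphi$ instead of the decrease of $F$. The function $\varphi$ was used for the continuous version in [1, Theorem 4]. The passage from an estimate of $\Delta$ to an estimate of $\varphi$, by halving the time interval, is a standard device for the gradient method; see [9].

**Lemma 4.** *Let the problem be convex and let $p\le2$. Then, for small $\alpha$, along every run*

$$B_k\le C\alpha_k(1+t_k)^{-2}.\tag{2.8}$$

**Proof.** Fix $k$, $l\le k<N$, and put $u=x_{k+1}-x_k=-\alpha_kd_k$. By (2.3), the function $H=F+\sum_{j\in J}v_k^jh^j$ is convex. Its gradient has the Lipschitz constant $L'=L(1+mV)$. Put

$$e=H_x(x_{k+1})-H_x(x_k),\qquad e'=\sum_{j\notin J}v_k^j\,[h^j_x(x_{k+1})-h^j_x(x_k)].$$

Taking $v_k$ as a trial vector in (1.2) at the point $x_{k+1}$, we get

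$$\varphi_{k+1}\le\|d_k+e+e'\|^2+\sum_j\xi(s^j_{k+1})(v_k^j)^2.\tag{2.9}$$

We have $e=Au$ for a symmetric matrix $A$ with eigenvalues in $[0,L']$. For $H\in C^2$ this is the mean Hessian along the step, and the general case follows by mollification. Hence $\|e\|^2\le L'e^\top u$. For $\alpha L'\le1$ it follows that

$$\|d_k+e\|^2\le\|d_k\|^2-\frac{e^\top u}{\alpha_k}\le\|d_k\|^2-\frac\nu{\alpha_k}\sum_{j\in J}b_k^j.$$

Here we used the convexity of $F$ and the inequalities $0\le b_k^j\le u^\top[h^j_x(x_{k+1})-h^j_x(x_k)]$.

By (2.4), $\|e'\|\le C\alpha_k\|d_k\|^2$, so $e'$ adds at most $C\alpha_k\|d_k\|^3$ to (2.9). For $j\in J$ we have $s^j_{k+1}\le s^j_k$ by (2.2). For $j\notin J$, (2.4) gives

$$|\xi(s^j_{k+1})-\xi(s_k^j)|(v_k^j)^2\le C\alpha_k\|d_k\|^3.$$

Altogether,

$$\varphi_{k+1}+\frac\nu{\alpha_k}\sum_{j\in J}b_k^j\le\varphi_k+C_1\alpha_k\varphi_k^{3/2}.\tag{2.10}$$

From (2.10) and (2.1),

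$$\sqrt{\varphi_{k+1}}\le\sqrt{\varphi_k}+\tfrac12C_1\alpha_k\varphi_k\le\sqrt{\varphi_k}+C_1(\Delta_k-\Delta_{k+1}).$$

Therefore $\psi_k=\sqrt{\varphi_k}+C_1\Delta_k$ does not increase along the run. Also $\psi_k^2\le C\varphi_k$, since $\Delta^2\le C\varphi$ on $Z$.

Let $t_k\ge2T+4$, and let $i$ be the first index with $t_i\ge t_k/2$. Then $i>l$ and $t_k-t_i\ge t_k/4$. By (2.1), and (2.6) with $P=2$,

$$\tfrac14t_k\psi_k^2\le C\sum_{r=i}^{k-1}\alpha_r\varphi_r\le C\Delta_i\le C/t_k.$$

Since $\psi_k$ is bounded, we obtain $\psi_k\le C/(1+t_k)$ along the whole run.

Finally, we sum (2.10) from $k$ to $N-1$. The steps do not increase, so

$$\nu B_k\le\alpha_k(\varphi_k+2C_1\psi_k\Delta_k)\le3\alpha_k\psi_k^2.$$

This gives (2.8). □

Put

$$\gamma=\frac{p-1}{2-p}\quad(1\le p\le\tfrac32),\qquad\gamma=1\quad(\tfrac32\le p\le2),\qquad\gamma=\frac1{p-1}\quad(p\ge2).$$

**Theorem 1.** *Let the problem be convex, let strict complementarity hold at every solution, and let $F(x(t))\to F_*$. Take $\alpha_k=\alpha$ if $p\ge3/2$, and $\alpha_k=\alpha(k+1)^{\gamma-1}$ if $p<3/2$. Then, for all sufficiently small $\alpha$, the steps are admissible, $F(x_k)$ does not increase, and*

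$$F(x_k)-F_*=O(k^{-\gamma})\quad(p>1),\qquad F(x_k)-F_*=O(1/\ln k)\quad(p=1).$$

**Proof.** For $p\ge2$, admissibility follows from (2.7) and Lemma 3. In the other cases we check the hypothesis of Lemma 2 for small $\alpha$, using (2.5) and (2.8).

For $3/2\le p<2$ it holds because $1/(p-1)\le2$.

For $1<p<3/2$ we have $1+t_k\le C(k+1)^\gamma$, whence $\alpha_k\le C\alpha(1+t_k)^{1-1/\gamma}$. Since $1+1/\gamma=1/(p-1)$, we get $B_k\le C\alpha(1+t_k)^{-1/(p-1)}$.

For $p=1$ we have $t_k\le\alpha[1+\ln(k+1)]$. If $4V\alpha\le1$, then $\sigma(t_k)\ge c/(k+1)$, while $B_k\le C\alpha/(k+1)$.

The rates follow from (2.6) with $P=\max(2,p)$. Indeed, $t_k=\alpha k$ for $p\ge3/2$, $t_k\ge\alpha k^\gamma$ for $1<p<3/2$, and $t_k\ge\alpha\ln(k+1)$ for $p=1$. □

For one constraint, admissibility and convergence need no additional assumption. When the multiplier vanishes the exponent $3/2$ appears again, for a different reason.

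**Theorem 2.** *Let the problem be convex, $m=1$ and $p\ge3/2$. Then, for every $x_0\in X_0$, all sufficiently small constant steps are admissible, and $F(x_k)$ tends monotonically to $F_*$.*

**Proof.** If the multiplier is positive, we apply Lemma 1 and Theorem 1.

Let it be zero. Then $F_*$ is the minimum of $F$ over all of $\mathbb E^n$. For a fixed small $\tau>0$ and all $x\in X$,

$$F_*\le F(x-\tau F_x)\le F(x)-\tfrac12\tau\|F_x\|^2.$$

Hence $|v|\le C\|F_x\|\le C\sqrt\Delta$ on $X$. Moreover, as in (2.7), $\Delta\le R\|d\|+vs$ wherever $v\ge0$, where $R$ is the diameter of $X$.

Take a small $\rho>0$, with $4\rho V\le1$, $2\rho\max_X\Delta\le1$ and $s_0>\rho\Delta_0$. At a point where $v>0$ and $s\le2\rho\Delta$ we have $\Delta\le2R\|d\|$. At such a point,

$$\xi(s)v\le C(2\rho\Delta)^{3/2}\Delta^{1/2}\le C\rho^{3/2}\varphi\le\tfrac14\rho\varphi,\tag{2.11}$$

provided that $\rho$ is small enough. We fix such a $\rho$.

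Put $g_k=s_k-\rho\Delta_k$, and suppose that $x_k\in X_0$ and $g_k>0$. For small $\alpha$ with $L\alpha\le\rho/2$, (2.1) and (2.2) give

$$g_{k+1}\ge g_k+\alpha\big[\tfrac14\rho\varphi_k-\xi(s_k)v_k\big].$$

If $v_k\le0$, the bracket is non-negative. If $v_k>0$ and $s_k\le2\rho\Delta_k$, it is non-negative by (2.11). If $s_k>2\rho\Delta_k$, then $g_k>s_k/2\ge\alpha\xi(s_k)v_k$ for small $\alpha$. In every case $g_{k+1}>0$. Since $\Delta\ge0$ on $\mathbb E^n$, we have $x_{k+1}\in X_0$. The step is therefore admissible.

Suppose that $\Delta_k$ decreases to a limit $\Delta_\infty>0$. Then the iterates stay in the compact set where $\Delta\ge\Delta_\infty$ and $s\ge\rho\Delta_\infty$. On this set $\varphi$ has a positive minimum, which contradicts (2.1). □

## 3 LOWER ESTIMATES OF THE RATE OF CONVERGENCE

We write $x=(y,w)\in\mathbb E^2$, and consider, for an even $q\ge4$, the problem

$$F=w,\qquad h=y^q+w^2-1.\tag{3.1}$$

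It is convex, and its only solution is $(0,-1)$, with multiplier $1/2$. Here

$$v=\frac{-2w}{\|h_x\|^2+s^p},\qquad d=(qvy^{q-1},\ \varphi),\qquad\varphi=\frac{q^2y^{2q-2}+s^p}{\|h_x\|^2+s^p}.$$

Since $1-w^2=y^q+s$, we have on $X$

$$\Delta=1+w\ge\tfrac12(y^q+s).\tag{3.2}$$

Assume that $q(2-p)>2$, that is, $q(p-1)<q-2$. Put $r_0=(2q)^{-2}$, and choose $\bar y\in(0,1/2]$ so that

$$(r_0y^q/2)^{p-1}\ge q^2y^{q-2}\qquad\text{for }0<y<\bar y.\tag{3.3}$$

Define the non-empty open set

$$\Omega=\{w<0,\quad0<|y|<\bar y,\quad0<s<r_0y^q\}.$$

On $\Omega$ we have $c\le v\le C$. By symmetry we may take $y>0$. Put $\Theta(s)=\int_s^1z^{-p}\,dz$. The steps in this section are arbitrary positive numbers.

**Lemma 5.** *Let $q(2-p)>2$, let $x_0\in\Omega$, $y_0>0$, and let the steps be admissible. Then $x_k\in\Omega$ for all $k$, $y_k/2<y_{k+1}<y_k$, and*

$$s_k-s_{k+1}\ge y_k^{q-2}(y_k-y_{k+1})^2.\tag{3.4}$$

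*If $y_k\le y_0/2$, then*

$$s_k\le Cy_k^{(q-2)/(p-1)}\quad(p>1),\qquad s_k\le\exp(-cy_k^{2-q})\quad(p=1).\tag{3.5}$$

*Moreover, every trajectory of* (1.4) *which starts in $X_0$ with $y_0\ne0$ enters $\Omega$.*

**Proof.** Consider a step of size $a$ from a point of $\Omega$. Put $\tau=av$ and $\theta=q\tau y^{q-2}$. The new point satisfies $w^+<w$ and

$$y^+=(1-\theta)y,\qquad s^+=s-\tau s^p-y^q\chi(\theta)-a^2\varphi^2,\tag{3.6}$$

where $\chi(\theta)=(1-\theta)^q-1+q\theta$. The function $\chi$ increases for $\theta\ge0$. On $(0,1]$ the derivative $\chi''$ decreases, and hence so does $\chi(\theta)/\theta^2$. Thus

$$\theta^2\le\chi(\theta)\le q^2\theta^2\qquad(0\le\theta\le1).$$

Let $s^+>0$. Then $\chi(\theta)<r_0$, so $q\theta<1/2$. This gives the bounds on $y^+$ and the inequality (3.4).

For $r=s/y^q$, Bernoulli's inequality gives

$$r^+\le r\,\frac{1-\tau s^{p-1}}{1-q^2\tau y^{q-2}}\le2r.$$

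If $r\ge r_0/2$, the fraction is at most one by (3.3). In either case $r^+<r_0$, so the new point lies in $\Omega$.

Next,

$$\Theta(s^+)-\Theta(s)\ge\tau,\qquad(y^+)^{2-q}-y^{2-q}\le2q\theta y^{2-q}=2q^2\tau.$$

Summing, we get $2q^2\Theta(s_k)\ge y_k^{2-q}-y_0^{2-q}$, which implies (3.5).

Finally, a trajectory with $y_0\neq0$ keeps $y\ne0$, and tends to $(0,-1)$ by Lemma 1. The quantity $q(q-2)\Theta(s)-y^{2-q}$ is constant along it. Hence $s/y^q\to0$, and the trajectory enters $\Omega$. □

One of the programs described in [1] splits any step which leaves the feasible set or fails to reduce $F$. We use the following form of this *splitting rule*. The first trial step is $\alpha$. At each later iteration, the trial step is any number between the last accepted step and $\alpha$, inclusive. It is halved until the new point is interior and $F$ has decreased. This covers both restoring the step at every iteration and never restoring it.

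**Theorem 3.** *Consider problem* (3.1) *with $q(2-p)>2$.*

(a) *For every $x_0\in\Omega$ there is $c>0$ such that, for all admissible steps and all $k\ge1$,*

$$\Delta_k\ge c\,k^{-(p-1)/(2-p-2/q)}\quad(p>1),\qquad\Delta_k\ge c\,[\ln(k+1)]^{-q/(q-2)}\quad(p=1).$$

*Suppose, in addition, that*

$$p<\frac32-\frac1{2(q-1)}.\tag{3.7}$$

(b) *No constant step is admissible for any $x_0\in\Omega$. For any $x_0\in X_0$ with $y_0\ne0$, no sufficiently small constant step is admissible.*

(c) *For any $x_0\in X_0$ with $y_0\neq0$ and all sufficiently small $\alpha$, the splitting rule converges to a non-stationary boundary point.*

**Proof.** (a) By (3.2), it suffices to estimate $y_k^q$ from below, and we may assume that $y_k\le y_0/8$. Let $i$ be the last index with $y_i\ge2y_k$. Then $y_i<4y_k\le y_0/2$. From (3.4) and the Cauchy inequality,

$$s_i\ge y_k^{q-2}\,\frac{(y_i-y_k)^2}{k-i}\ge\frac{y_k^q}k.\tag{3.8}$$

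For $p>1$, (3.5) now gives $y_k^{(q-2)/(p-1)-q}\ge c/k$. For $p=1$ it gives $k\ge y_k^q\exp(cy_k^{2-q})$, whence $y_k^{2-q}\le C\ln(k+1)$. These are the required estimates.

(b) Let a constant step $\alpha$ be admissible for $x_0\in\Omega$. Then $y_k-y_{k+1}\ge c\alpha y_k^{q-1}$, so $y_k\to0$. By (3.4),

$$s_i\ge c\alpha\sum_{k\ge i}y_k^{2q-3}(y_k-y_{k+1})\ge\frac{c\alpha}{2q-2}\,y_i^{2q-2}.$$

Condition (3.7) means that $(p-1)(2q-2)<q-2$. The last estimate therefore contradicts (3.5) as $i\to\infty$.

For a general initial point with $y_0\ne0$, the trajectory enters the open set $\Omega$. So does Euler's scheme with a small step, and the first assertion applies.

(c) For small $\alpha$ the iterates reach $\Omega$ without halving. They remain there by Lemma 5, and by (b) a halving must occur. Every step from an interior point reduces $F$, so a step $a\le\alpha$ is rejected only if $s^+\le0$. On $\Omega$ we have $\varphi\le C(y^{2q-2}+s)$. For a rejected step, (3.6) therefore gives

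$$s\le Cas+Ca^2y^{3q-4}.$$

Put $\mu_k=s_k/y_k^{3q-4}$. If a halving occurs at iteration $k$, then the step $2\alpha_k$ was rejected. For small $\alpha$ it follows that

$$\mu_k\le C_2\alpha_k^2.\tag{3.9}$$

Whenever (3.9) holds, (3.4) gives

$$s_k-s_{k+1}\ge c\alpha_k^2y_k^{3q-4}\ge c_2s_k,$$

with $c_2>0$ independent of $\alpha$. Also $y_{k+1}\ge(1-C\alpha)y_k$. Hence $\mu_{k+1}\le(1-c_2/2)\mu_k$ for small $\alpha$.

At the next iteration either a halving occurs or $\alpha_{k+1}\ge\alpha_k$. In both cases (3.9) holds again. Thus $\mu_k$ tends to zero geometrically. By (3.4),

$$(1-y_{k+1}/y_k)^2\le s_k/y_k^q\le\mu_k,$$

so $y_k$ has a positive limit. Since $s_k\to0$, the iterates converge to a boundary point with $y\ne0$. At this point $\varphi>0$. □

For each $p<3/2$, condition (3.7) holds for large $q$. Together with Theorems 1 and 2 this answers the question of Section 1.

**Corollary.** *For $p\ge1$ the following statements are equivalent.*

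1. *$p\ge3/2$.*
2. *In every convex problem with one constraint, and for every $x_0\in X_0$, all sufficiently small constant steps are admissible and give $F(x_k)\to F_*$.*
3. *The same is true in every convex problem with strict complementarity at all solutions, for every $x_0\in X_0$ such that $F(x(t))\to F_*$.*

Letting $q\to\infty$ in Theorem 3(a), we see that for $1<p\le3/2$ no choice of admissible steps improves the exponent $\gamma$ of Theorem 1. For $p=1$, the power of $\ln k$ cannot be improved. Already for $q=4$, an accuracy $\eta$ then requires at least $\exp(c\eta^{-1/2})$ steps from any point of $\Omega$, as $\eta\to0$. An exponential lower bound is known for gradient descent with a constant step on the logarithmic barrier function, where adaptive steps remove it [10]. The present bound holds for all admissible steps.

For $p>3/2$, the exponent $\gamma$ cannot be improved with small constant steps. Indeed, in (3.1) with $y_0\ne0$ we have $|y_{k+1}|\ge|y_k|(1-C\alpha y_k^{q-2})$, and so $y_k^{2-q}=O(k)$. By (3.2) and Lemma 2, $\Delta_k$ is then bounded below by positive multiples of both $k^{-q/(q-2)}$ and $k^{-1/(p-1)}$.

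## 4 LOCAL MINIMA OF NON-CONVEX PROBLEMS

Lemmas 2 and 3 do not use convexity. They give the critical exponent for two further classes of problems.

**Theorem 4.** *Let $x(t)$ tend to a strict local minimum $x_*$ at which strict complementarity holds. Suppose that one of the following conditions is satisfied:*

(a) *$p>1$, the functions $F,h$ are of class $C^2$, and the Hessian of the Lagrange function at $x_*$ is positive definite on the tangent space of the active constraints;*

(b) *$p\ge2$, and $F,h$ are real-analytic near $x_*$.*

*Then all sufficiently small constant steps are admissible, $x_k\to x_*$, and $\Delta_k=O(k^{-1/(p-1)})$. The assertion of admissibility is false for $p=1$ in case* (a), *and for every $p<2$ in case* (b).

**Proof.** Take $K=\{x_*\}$, and take the set $Z$ sufficiently small. Let $Y$ be the manifold $\{h^j=0,\ j\in J\}$ near $x_*$, and let $G$ be the gradient of the restriction of $F$ to $Y$. Put $S=\sum_{j\in J}s^j(x)$.

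For $x\in Z$ there is $x'\in Y$ with $\|x-x'\|\le CS$. By (2.4),

$$\|G(x')\|\le\Big\|F_x(x')+\sum_{j\in J}v^j(x)h_x^j(x')\Big\|\le C(\|d(x)\|+S),\qquad\Delta(x)\le\Delta(x')+CS.$$

In case (a) we have $\Delta(x')\le C\|G(x')\|^2$, and hence $\Delta^p\le C\varphi$ on $Z$.

For analytic data we use the inequality of Łojasiewicz [11]: there is $\vartheta\in(0,1)$ such that $|\Delta|^\vartheta\le C\|G\|$ on $Y$ near $x_*$. It gives $\Delta(x')\le C\|G(x')\|$, and hence, for every $p\ge1$,

$$\Delta^{\max(2,p)}\le C\varphi\qquad\text{on }Z.\tag{4.1}$$

In both cases Lemma 3 applies with $P=p$, and proves the positive assertions.

For $p=1$ in case (a), take

$$F=w,\qquad h=\lambda y^2+w^2-1,\qquad0<\lambda<\tfrac14,$$

and any $x_0\in X_0$ with $y_0>0>w_0$. The trajectory tends to $(0,-1)$ by Lemma 1. For any admissible steps $w_k$ decreases, so $v_k\ge c$. With $\tau_k=\alpha_kv_k$,

$$y_{k+1}=(1-2\lambda\tau_k)y_k,\qquad s_{k+1}\le(1-\tau_k)s_k-\lambda(y_k-y_{k+1})^2.$$

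Thus $\tau_k<1$ and $y_{k+1}>y_k/2$. By Bernoulli's inequality, $s_k/y_k^{1/(2\lambda)}$ does not increase. The argument leading to (3.8) now gives

$$y_k^2\ge c\,k^{-4\lambda/(1-4\lambda)}.\tag{4.2}$$

A constant step would make $y_k$ decrease geometrically. Hence no constant step is admissible.

For $p<2$ in case (b), choose an even $q\ge4$ with $q(2-p)>2$, and take

$$h=y^2+w^2-1,\qquad F=y^q-h=y^q+s.$$

The point $x_*=(0,-1)$ is a strict local minimum with multiplier one. Let $x_0\in Z\cap X_0$ and $y_0>0$. By (4.1), the trajectory tends to $x_*$. Suppose that a small constant step $\alpha$ is admissible. Then $x_k\in Z$, and $\Delta_k\to0$ by Lemma 3. On $Z$,

$$\nu\le v=\frac{\|h_x\|^2-2qy^q}{\|h_x\|^2+s^p}\le1,$$

and the first component of $d$ is $qy^{q-1}-2(1-v)y$. Therefore $y_{k+1}\ge y_k(1-\alpha qy_k^{q-2})$, so that $\Delta_k\ge y_k^q\ge ck^{-q/(q-2)}$.

Since $\Delta_k-\Delta_{k+1}\le2\alpha\varphi_k$, we also have

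$$s_k-s_{k+1}=\alpha s_k^pv_k+\alpha^2\|d_k\|^2\ge\alpha^2\varphi_k\ge\tfrac12\alpha(\Delta_k-\Delta_{k+1}).$$

Summing, we find $s_k\ge\alpha\Delta_k/2\ge c\alpha k^{-q/(q-2)}$. The same expression for $s_k-s_{k+1}$ gives $\Theta(s_k)\ge\nu\alpha k$. Thus $s_k=O(k^{-1/(p-1)})$ if $p>1$, and $s_k$ decreases geometrically if $p=1$. These estimates are incompatible, because $q(p-1)<q-2$. □

Estimate (4.2) also shows that the geometric rate obtained for linear constraints in [1, Theorem 5] does not extend to interior iterates in a sufficiently elongated ellipse, however the steps are chosen.

Two cases are not covered here. We have not determined the critical exponent for convex problems with several constraints when strict complementarity fails. For $p>3/2$, we have not determined the best rate obtainable with long variable steps.
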